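# MINIMAX EXPONENTS FOR GAUSSIAN COVARIANCE MATRIX DISTANCES AT AND ABOVE THE CRITICAL SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of the squared Fisher and Bhattacharyya distances, and of the Kullback–Leibler and Rényi (order in $(0,1)$) divergences, between two $p\times p$ covariance matrices $C_1,C_2$. The data are $n_1$ and $n_2$ centered Gaussian samples, in fixed proportions. The eigenvalues of $C_1^{-1}C_2$ lie in a known compact interval of $(0,\infty)$, but $C_1$ and $C_2$ may be arbitrarily ill conditioned. When $n_1+n_2=p$, we prove that the minimax error is $\exp(-(1+o(1))\sqrt{8G\log p})$ for an explicit constant $G$. More generally, we find the logarithm of the error, to first order, throughout the window $n_1+n_2\sim p$. When $\lim(n_1+n_2)/p>1>\lim\min(n_1,n_2)/p$, the error is $p^{-\alpha+o(1)}$, and we identify $\alpha$. One estimator, which fits nested projections of the data jointly, attains all these rates. The lower bounds hold against all estimators.

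***Index Terms*—** Random Matrix Theory, Minimax Estimation, Covariance Matrix, Phase Transition

## 1. INTRODUCTION

Most distances used to compare two covariance matrices have the form

$$D(C_1,C_2)=\frac1p\sum_{i=1}^pf\big(\lambda_i(C_1^{-1}C_2)\big).$$

Couillet, Tiomoko, Zozor and Moisan [2] estimate them consistently from $n_1,n_2>p$ samples. Tiomoko and Couillet [1] reach $n_2<p$ by approximating $f$ with polynomials. They leave open the case $n_1<p$, and suggest random projections, while noting that consistency may be lost. Both papers assume that $C_1$ and $C_2$ are well conditioned.

That assumption is foreign to $D$, which is unchanged by any invertible linear map applied to both populations. This article keeps only a bound on the eigenvalues of $C_1^{-1}C_2$. For Gaussian data, it determines on a logarithmic scale how well $D$ can then be estimated.

The answer depends on the total $N=n_1+n_2$. Theorem 1 resolves the transition at $N\sim p$. The error passes through three phases, the middle one being a plateau at $\exp(-(1+o(1))\sqrt{8G\log p})$. Projections are indeed useful there: our estimator couples many of them through eigenvalue interlacing. Theorem 2 gives the exact polynomial exponent above the transition, as long as the smaller sample remains a fraction of $p$ below one.

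Section 2 sets up the model and extends the basic random matrix identity to two singular sample covariances. Section 3 presents the estimator, the theorems and their proofs. Section 4 draws consequences.

## 2. PRELIMINARIES

### 2.1. Model and assumption

Let $X=[X^{(1)},X^{(2)}]\in\mathbb R^{p\times N}$ have independent columns, the $n_i$ columns of $X^{(i)}$ having law $\mathcal N(0,C_i)$ with $C_i\succ0$.

**Assumption 1.** *For known constants $0<a<b$, we have $aC_1\preceq C_2\preceq bC_1$. As $p\to\infty$, $n_i=\gamma_iN+O(1)$ for constants $\gamma_1\ge\gamma_2>0$ with $\gamma_1+\gamma_2=1$.*

Up to a positive factor, $f(w)$ is one of

$$\log^2w,\qquad w-1-\log w,\qquad w^{-1}-1+\log w,\qquad\log(1-\tau+\tau w)-\tau\log w\quad(0<\tau<1).$$

These give the squared Fisher distance, the two Kullback–Leibler divergences and the Rényi divergences, with the Bhattacharyya distance at $\tau=1/2$. The list is stable under $w\mapsto1/w$, so $\gamma_1\ge\gamma_2$ is no restriction. The minimax risk is

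$$\mathcal R=\inf_{\hat D}\ \sup_{aC_1\preceq C_2\preceq bC_1}\mathbb E\,|\hat D(X)-D(C_1,C_2)|.$$

We write $y_i=n_i/p$ and $\delta=N/p-1$. The eigenvalue distribution of $C_1^{-1}C_2$ is $\nu$, and

$$U_\nu(w)=\int\frac t{t-w}\,d\nu(t),\qquad D=\int f\,d\nu=-\frac1{2\pi\imath}\oint\frac{f(w)}w\,U_\nu(w)\,dw,\tag{1}$$

for any contour surrounding $[a,b]$ in $\mathbb C\setminus(-\infty,0]$. Unsubscripted $c,C$ are positive constants independent of $p,C_1,C_2$. The norm of a measure is its total variation.

### 2.2. Previous results

For one population with bounded spectrum, Kong and Valiant [3] estimate the spectrum from fewer than $p$ samples. Deitmar [4] obtains the rate $p^{-1+\varepsilon}$ for functions analytic on a large enough domain. The closest result to Theorem 2 is due to Lu [5]. He shows that the minimax exponent for a regression coefficient, under a well-conditioned design with $p>n$, is the harmonic measure of a slit disc. The two-constants theorem and the powers of a conformal map play similar roles there and here.

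For two populations, Johnstone and Onatski [6] study the detection of a rank-one difference when $n_1,n_2\ge p$, within the class of invariant tests. Pencils of two singular sample covariances are studied in [7] when $C_1=C_2$.

We also borrow three classical ideas: fitting a spectrum by convex programming [8], proving lower bounds by moment matching [9], and replacing the non-amenable group $GL_p$ by a triangular subgroup together with a non-uniform prior [10].

### 2.3. On the role of $n_1+n_2$

Let $S_i=X^{(i)}X^{(i)\mathsf T}$. If $N>p$, then $S=S_1+S_2$ is invertible. So is $H=S_2-xS_1$ for $x\notin[0,\infty)$, even if both $S_i$ are singular. Set

$$g(x)=\frac1p\operatorname{tr}H^{-1}S_2,\qquad\varphi=y_1-1+g,\qquad\psi=y_2-g,\qquad\hat w(x)=\frac{x\varphi(x)}{\psi(x)}.$$

For $n_1>p$, $\hat w$ is the change of variables of [1, 2], up to a scaling of $x$. Since $\varphi+\psi=\delta$,

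$$(x+\hat w)\,\psi=\delta x.\tag{2}$$

Let $\kappa=\exp((\log p)^{2/3})$ and $\mathcal K=\{x:|x|\le\kappa,\ \operatorname{dist}(x,[0,\infty))\ge1/\kappa\}$. The misfit of a probability measure $\nu'$ on $[a,b]$ is

$$\Delta(\nu')=\sup_{x\in\mathcal K}|U_{\nu'}(\hat w(x))-g(x)|.$$

**Lemma 1.** *If $1/\kappa\le\delta\le C$, then $\mathbb E\Delta(\nu)\le\kappa^C/p$.*

*Proof.* By invariance, take $C_1=I$ and $C_2=\operatorname{diag}(t_i)$. Let $B=\operatorname{diag}(-xI_{n_1},I_{n_2})$, and let the columns of $W$ be an orthonormal basis of $\ker X$. Then

$$B-BX^{\mathsf T}H^{-1}XB=W(W^{\mathsf T}B^{-1}W)^{-1}W^{\mathsf T}.$$

Take the trace over the last $n_2$ indices. With $u_k\in[0,1]$ the eigenvalues of $W^{\mathsf T}\operatorname{diag}(0,I_{n_2})W$, we get

$$\psi=\frac1p\sum_{k=1}^{N-p}\frac{u_k}{u_k-(1-u_k)/x},\qquad t\psi-x\varphi=\frac1p\sum_{k=1}^{N-p}\frac{tu_k+1-u_k}{u_k-(1-u_k)/x}.\tag{3}$$

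For $x\in\mathcal K$, the denominators lie on the segment $[1,-1/x]$, whose points have modulus between $\kappa^{-C}$ and $\kappa$. Hence, for $t\in[a,b]$, the number $t\psi-x\varphi$ lies in a deterministic half-plane at distance $\kappa^{-C}$ from $0$. So does its expectation. Similarly, $\|H^{-1}\|\le\kappa^C\|S^{-1}\|$.

A standard Gaussian $p\times N$ matrix has a pseudoinverse of norm above $ue\sqrt N/(N-p+1)$ with probability at most $u^{-(N-p+1)}$ [11, Prop. 10.4]. Thus each fixed moment of $p\|H^{-1}\|$ and of $\|S\|/p$ is at most $\kappa^C$. Differentiation gives

$$\|\nabla_Xg\|_F\le C\kappa\,p^{-1/2}\|H^{-1}\|\,\|X\|\,(1+\|H^{-1}\|\,\|S\|),$$

so $\operatorname{Var}g\le\kappa^C/p^2$ by the Gaussian Poincaré inequality.

Put $h_i=p(H^{-1})_{ii}$. Gaussian integration by parts in row $i$ yields

$$\begin{aligned}\mathbb E(H^{-1}S_2)_{ii}&=t_i\,\mathbb E\big[h_i\psi-(H^{-1}S_2H^{-1})_{ii}\big],\\ \mathbb E(H^{-1}S_1)_{ii}&=\mathbb E\big[h_i\varphi+x(H^{-1}S_1H^{-1})_{ii}\big].\end{aligned}$$

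Up to errors $O(\kappa^C/p)$, we therefore have $1=\mathbb Eh_i\,\mathbb E(t_i\psi-x\varphi)$ and $\mathbb Eg=\frac1p\sum_it_i\,\mathbb Eh_i\,\mathbb E\psi$. Eliminate $\mathbb Eh_i$ and use the variance bound again:

$$\mathbb E\Big|\int\frac{t\psi}{t\psi-x\varphi}\,d\nu(t)-g\Big|\le\frac{\kappa^C}p.$$

The integral equals $U_\nu(\hat w)$. The expression inside the modulus is holomorphic in $x$, and the bound also holds with $2\kappa$ in the definition of $\mathcal K$. The mean value inequality then bounds the supremum. □

## 3. MAIN RESULTS

### 3.1. Proposed estimator

Let $d=\max(N-p,\lceil p/\kappa\rceil)$, and let $J\ge0$ be the least integer with $2^Jd\ge p/\log p$. For $0\le j\le J$, set

$$k_j=N-2^{J-j}d\le p,\qquad\delta_j=N/k_j-1.$$

Keeping only the first $k_j$ coordinates gives a problem of dimension $k_j$. Denote its spectrum, change of variables and misfit by $\nu_j$, $\hat w_j$ and $\Delta_j$, with the same set $\mathcal K$. By Cauchy interlacing, $\nu_j$ is supported in $[a,b]$, and the Kolmogorov distance satisfies

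$$d_K(\nu_j,\nu_{j-1})\le\frac{k_j-k_{j-1}}{k_j}=\delta_j,\qquad d_K(\nu,\nu_J)\le\frac{p-k_J}p.\tag{4}$$

Choose probability measures $\hat\nu_0,\dots,\hat\nu_J$ on $[a,b]$ that solve the convex program

$$\text{minimize }\max_j\Delta_j(\hat\nu_j)\quad\text{subject to}\quad d_K(\hat\nu_j,\hat\nu_{j-1})\le\delta_j\quad(1\le j\le J).$$

The estimator is $\hat D=\int f\,d\hat\nu_J$.

### 3.2. Minimax rates

Define

$$\beta=\gamma_2+\gamma_1\frac ba,\qquad G=\log\frac{\sqrt\beta+1}{\sqrt\beta-1},\qquad\Lambda=\sqrt{2G\log p}.$$

**Theorem 1** (Critical window)**.** *Under Assumption 1, let $\delta\to0$. Then*

$$\log\frac1{\mathcal R}\sim\begin{cases}\log(1/\delta)+\dfrac{\Lambda^2}{\log(1/\delta)},&\delta\ge e^{-\Lambda},\\[2mm]2\Lambda,&-e^{-2\Lambda}\le\delta\le e^{-\Lambda},\\[1mm]\log(1/|\delta|),&\delta\le-e^{-2\Lambda}.\end{cases}$$

*The maximal risk of $\hat D$ has the same asymptotics.*

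For the second theorem and its proof, $\delta$ and $y_i$ denote limits as $p\to\infty$. For $t>0$, consider the following disc of the Riemann sphere:

$$\Omega_t=\Big\{|w-t|^2>\frac{|w|^2}{y_1}+\frac{t^2}{y_2}\Big\}=\{|\zeta(w)|>1\},\qquad\zeta(w)=\sqrt{\gamma_1\gamma_2\delta}\,\frac{w-t}{\gamma_2w+\gamma_1t}.$$

Assume $y_2<1$. Let $T=[a,b]$ if $y_1<1$, and $T=\{b\}$ otherwise. For $t\in T$, the closure of $\Omega_t$ avoids $[0,b]$. Let $\omega_t$ be the continuous function on the sphere that equals $0$ on $[a,b]$, equals $1$ on $\overline{\Omega_t}$, and is harmonic elsewhere.

**Theorem 2** (Above the window)**.** *Under Assumption 1, let $N/p\to1+\delta>1$ and $y_2<1$. Then*

$$\mathcal R=p^{-\alpha+o(1)},\qquad\alpha=\min_{t\in T}\min\{\omega_t(0),\omega_t(\infty)\}\in(0,1),$$

*and $\hat D$ attains this rate.*

The exponent is computable. By reflection across $|\zeta|=1$, with $\Pi(z)=(z-\zeta(a))(z-\zeta(b))(1-\zeta(a)z)(1-\zeta(b)z)$,

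$$\omega_t(0)=\frac{\int_{\zeta(0)}^{\zeta(a)}\Pi^{-1/2}}{\int_{-1}^{\zeta(a)}\Pi^{-1/2}},\qquad\omega_t(\infty)=\frac{\int_{\zeta(b)}^{\min(1,\zeta(\infty))}\Pi^{-1/2}}{\int_{\zeta(b)}^1\Pi^{-1/2}}.$$

### 3.3. Proof of the upper bounds

Put $\Delta=\max_j\Delta_j(\nu_j)+1/p$ and $E_j=U_{\hat\nu_j}-U_{\nu_j}$. By (4), the true spectra are feasible. Together with Lemma 1, this gives

$$|E_j|\le2\Delta\ \text{ on }\hat w_j(\mathcal K),\qquad\mathbb E\Delta\le p^{-1+o(1)}.\tag{5}$$

We use two facts from potential theory [12].

- *Two-constants theorem.* A holomorphic function bounded by $M$, and by $m\le M$ on a set of harmonic measure $\omega(z)$, is at most $M(m/M)^{\omega(z)}$ in modulus at $z$.
- *Beurling's estimate.* Suppose a curve joins concentric circles of radii $r<r'$. Seen from inside the smaller circle, its harmonic measure in the larger disc is at least $1-C\sqrt{r/r'}$.

*Proof of the upper bound in Theorem 1.* Fix a small $\varepsilon>0$ and assume $\Delta\le p^{-1+\varepsilon}$. This fails with probability at most $p^{-\varepsilon+o(1)}$, which is negligible because the claimed risk is $p^{-o(1)}$.

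The $\delta_j$ tend to $0$ uniformly and are at least $1/\kappa$. Put $\lambda_j=\log(1/\delta_j)$ and $r_j=\sqrt{\delta_j}/\lambda_j$. Define $s_j>0$ by $U_{\nu_j}(-s_j)=n_2/k_j$. Then $s_j$ is within $o(1)$ of $[a\gamma_1/\gamma_2,b\gamma_1/\gamma_2]$, and $|s_j-s_{j-1}|\le C\delta_j$ by (4).

*Step 1: each scale controls a small disc.* At $x=-1$, (3) gives $0\le\psi\le\delta_j$. So $\hat w_j(-1)\in[-\infty,0]$ and $|U_{\nu_j}(\hat w_j(-1))-n_2/k_j|\le\delta_j+\Delta$. It follows that $|\hat w_j(-1)+s_j|\le C\delta_j$.

At $x=s_j+\imath\sqrt{\delta_j}$, we claim that $|\hat w_j(x)+s_j|>c\sqrt{\delta_j}$ for a small $c$. Otherwise $|\psi|\le Cc\sqrt{\delta_j}+\Delta$ and $|x+\hat w_j|\le2\sqrt{\delta_j}$, which contradicts (2).

Hence $\hat w_j(\mathcal K)$ contains a curve joining the circles of radii $C\delta_j$ and $c\sqrt{\delta_j}$ about $-s_j$. By (5) and the two facts above,

$$|E_j(w)|\le p^{-1+\varepsilon+o(1)}\quad\text{for }|w+s_j|\le2r_j.$$

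On the disc $\mathcal B_j=\{|w+s_j|\le r_j\}$, this bound holds for both $E_j$ and $E_{j-1}$.

*Step 2: harmonic measure of these discs.* The map $h(w)=\sqrt{(b-w)/(a-w)}$ sends the complement of $[a,b]$ onto the right half-plane. So the Green function of this complement, at two negative points, is

$$\log\frac{h(z)+h(w)}{|h(z)-h(w)|}.$$

For $z\in[-\infty,0]$, we have $h(z)^2\in[1,b/a]$. For $s\in[a\gamma_1/\gamma_2,b\gamma_1/\gamma_2]$, we have $h(-s)^2\in[b/(a\beta),\beta]$. The Green function at $(z,-s)$ is therefore at least $G$.

Fix a thin closed ellipse $\mathcal O$ around $[a,b]$, and a contour for (1) close to $[-\infty,0]$ on the sphere. Choose them so that the Green function $\mathsf g$ of the complement of $\mathcal O$ satisfies $\mathsf g(z,-s_j)\ge(1-\varepsilon)G$ on the contour. On $\partial\mathcal B_j$, we have $\mathsf g(\cdot,-s_j)=(\frac12+o(1))\lambda_j$. By the maximum principle, the harmonic measure of $\mathcal B_j$ seen from the contour is at least $(2-o(1))(1-\varepsilon)G/\lambda_j$.

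*Step 3: continuing the increments.* For $j\ge1$, the constraints, (4) and an integration by parts give $|E_j-E_{j-1}|\le C\delta_j$ outside $\mathcal O$. Since $\delta_j=p^{-o(1)}$, the two-constants theorem gives, on the contour,

$$|E_j-E_{j-1}|\le\exp\big(-(1-3\varepsilon)(\lambda_j+\Lambda^2/\lambda_j)\big).$$

The same bound holds for $E_0$. There the factor $\delta_0$ is missing, but $\lambda_0\le\log\log p$ is negligible against $\Lambda^2/\lambda_0$. Sum these $O(\log p)$ terms and use (1) and (4):

$$|\hat D-D|\le\exp\Big(-(1-4\varepsilon)\min_j(\lambda_j+\Lambda^2/\lambda_j)\Big)+C\,\frac{p-k_J}p.$$

The minimum is always at least $2\Lambda$, and $(p-k_J)/p\le\max(-\delta,0)+2/\kappa$. If $\delta\ge e^{-\Lambda}$, then $k_J=p$ and the minimum is attained at $\lambda_J=\log(1/\delta)$. This covers the three cases. □

For Theorem 2 we need the exact region reached by $\hat w$. Let $\Omega_\nu$ be the open set of $w\notin[0,\infty)$ such that, for all real $(\xi,\eta)\ne0$,

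$$\int\frac{(\xi t+\eta|w|^2)^2}{|t-w|^2}\,d\nu(t)<y_2\xi^2+y_1\eta^2|w|^2.\tag{6}$$

By Cauchy–Schwarz, this is $\Omega_t\setminus[0,\infty)$ when $\nu$ is the point mass at $t$. The next lemma shows that point masses are the worst case.

**Lemma 2.** *Let $\delta>0$, $y_2<1$, and let $\nu$ be a probability measure on $[a,b]$.*

*(i) The set $\Omega_\nu\cap\mathbb C^+$ is connected, and $x_\nu(w)=w\,\frac{y_2-U_\nu(w)}{y_1-1+U_\nu(w)}$ maps it into $\mathbb C^+$.*

*(ii) For some $t\in T$, $\Omega_t\setminus\mathbb R\subset\Omega_\nu$.*

*Proof.* (i) In the coordinates $(\Re w,|w|^2)$, the integrand in (6) is the square of an affine function divided by a positive affine function. So $\Omega_\nu$ is convex in these coordinates, which gives connectedness. With $B_k=\int t^k|t-w|^{-2}d\nu$, a direct expansion gives

$$\Im\Big[w(y_2-U_\nu)\overline{(y_1-1+U_\nu)}\Big]=\Im w\,\big[(y_2-B_2)(y_1-|w|^2B_0)-|w|^2B_1^2\big].$$

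The bracket is $|w|^{-2}$ times the determinant of the positive definite form defined by (6), hence positive.

(ii) Suppose first that $y_1\ge1$. The function $t\mapsto|w-t|^2-|w|^2/y_1-t^2/y_2$ is concave, and nonnegative at $0$. So $\Omega_b\subset\Omega_t$ for $0<t\le b$. Integrating (6) for point masses against $\nu$ proves the claim.

Now let $y_1<1$. For $s>0$, put $u=t/(t+s)$, $m(s)=\int u\,d\nu$ and $V(s)=\int u(1-u)\,d\nu$. At $w=-s$, replace $\eta$ by $\eta/s$ in (6). The resulting form has trace $\delta+2V>0$, so (6) is equivalent to positivity of its determinant:

$$(y_2-m)(y_1-1+m)+\delta V>0.\tag{7}$$

The function $m$ decreases from $1$ to $0$. Inequality (7) holds when $1-y_1\le m\le y_2$, and fails near $0$ and $\infty$. Let $(s_1,s_2)$ be the component of its solution set containing that range. For some $z_1,z_2>0$,

$$m(s_1)=y_2+z_1,\qquad m(s_2)=1-y_1-z_2,\qquad\delta V(s_i)=z_i(z_i+\delta).$$

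Stars will denote these quantities for the point mass at $1$. Jensen's inequality $V\le m(1-m)$ gives

$$\frac{z_1(z_1+\delta)}{y_2+z_1}\le\delta(1-y_2-z_1),$$

with equality at $z_1^*$. The left side increases in $z_1$ and the right side decreases, so $z_1\le z_1^*$. Since $V\ge ms/(b+s)$, we also get

$$\frac{s_1}{b+s_1}\le\frac{z_1(z_1+\delta)}{\delta(y_2+z_1)}\le\frac{z_1^*(z_1^*+\delta)}{\delta(y_2+z_1^*)}=\frac{s_1^*}{1+s_1^*},$$

that is, $s_1\le bs_1^*$. Symmetrically, $z_2\le z_2^*$ and $s_2\ge as_2^*$.

Next apply Cauchy–Schwarz to $m(s_1)-m(s_2)=(s_2-s_1)\int\frac{t\,d\nu}{(t+s_1)(t+s_2)}$:

$$\frac{(s_2-s_1)^2}{s_1s_2}\ge\frac{(m(s_1)-m(s_2))^2}{V(s_1)V(s_2)}=\frac{\delta^2(\delta+z_1+z_2)^2}{z_1z_2(z_1+\delta)(z_2+\delta)}.$$

Equality holds for a point mass, and the right side decreases in each $z_i$. Hence $s_2/s_1\ge s_2^*/s_1^*$.

Therefore $t=\max(a,s_1/s_1^*)$ lies in $[a,b]$ and satisfies $(ts_1^*,ts_2^*)\subset(s_1,s_2)$. So $\Omega_\nu$ contains the real diameter of $\Omega_t$. Circles centered on the real axis are segments in the coordinates $(\Re w,|w|^2)$, and convexity gives $\Omega_t\subset\Omega_\nu$. □

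*Proof of the upper bound in Theorem 2.* Here $J=0$ and $k_0=p$ for large $p$. We show that for each small $\varepsilon>0$ and all large $p$,

$$\Delta\le1/\log p\quad\Longrightarrow\quad|\hat D-D|\le\Delta^{\alpha-\varepsilon}.$$

By (5) and the inequalities of Jensen and Markov, this suffices.

Suppose it fails along a sequence of parameters and realizations. Pass to a subsequence along which the spectra converge weakly to some $\nu$ and, by Montel's theorem, $g$ converges locally uniformly. By (3), the limits satisfy

$$\int\frac{t\psi}{t\psi-x\varphi}\,d\nu=g.$$

At $x=-1$, both $\varphi$ and $\psi$ are nonnegative. Neither vanishes, since the equation would then read $0=y_2$ or $1=1-y_1$. Let $w_\infty=x\varphi/\psi$. By (7), $w_\infty(-1)\in\Omega_\nu$.

Near $-1$ we have $x_\nu(w_\infty(x))=x$, so $w_\infty\circ x_\nu$ is the identity near $w_\infty(-1)$. By Lemma 2(i), it is the identity on all of $\Omega_\nu\cap\mathbb C^+$. Hurwitz's theorem, conjugation and Lemma 2(ii) now give $t\in T$ such that $\hat w(\mathcal K)$ eventually contains any given compact subset of $\Omega_t\setminus\mathbb R$.

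Let this compact set exhaust $\Omega_t\setminus\mathbb R$, and let the ellipse $\mathcal O$ shrink to $[a,b]$. The harmonic measure of the compact set in the complement of $\mathcal O$ then increases locally uniformly to $\omega_t$. On each real arc from $[a,b]$ to $\Omega_t$, the function $\omega_t$ is monotone, so $\omega_t\ge\alpha$ on $[-\infty,0]$. By (5) and the two-constants theorem, $|E_0|\le C\Delta^{\alpha-\varepsilon/2}$ on a fixed contour close to $[-\infty,0]$. With (1), this is a contradiction. □

### 3.4. Proof of the lower bounds

Split the rows of $X$ into blocks $X_1,\dots,X_L$. Let $P_l$ be the projector of $\mathbb R^N$ onto the orthogonal complement of the rows of $X_1,\dots,X_{l-1}$, and put

$$\mathcal T=(P_lX_l^{\mathsf T}X_lP_l)_{l\le L}.$$

Ill conditioning can hide everything except $\mathcal T$.

**Lemma 3.** *Suppose that $D\le D_0$ under one prior, that $D\ge D_0+\eta$ under another, and that the two laws of $\mathcal T$ differ by $v$ in norm. Then $\mathcal R\ge\frac\eta2(1-\frac v2)$.*

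*Proof.* Replace $X$ by $\tau OX$, which does not change the spectrum. Here $O=\operatorname{diag}(O_l)$ has independent Haar orthogonal blocks, and $\tau$ is an independent block lower triangular matrix with identity diagonal blocks.

Such triangular matrices form a nilpotent, hence amenable, group. So there is a sequence of laws for $\tau$ along which the laws of $\tau u$ and $\tau$ merge in total variation, for each $u$ in the group (Reiter's condition [13]).

Regression on earlier blocks gives $OX=u\,(O_lX_lP_l)_l$, with $u$ in the group. By dominated convergence, the law of $\tau OX$ merges with that of $\tau\,(O_lX_lP_l)_l$. The latter is the image of the law of $\mathcal T$ under a Markov kernel that does not depend on the prior. Le Cam's two-point bound concludes. □

If $N<p$, take blocks of sizes $N$ and $p-N$. Then $P_2=0$, so $\mathcal T$ ignores the variance ratios of the last $p-N$ coordinates. Hence

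$$\mathcal R\ge\frac{|\delta|}2\Big(\max_{[a,b]}f-\min_{[a,b]}f\Big).\tag{8}$$

This proves the lower bound in the third case of Theorem 1.

For the remaining bounds, fix $t\in[a,b]$ and set

$$w(\theta)=t\,\frac{1+\gamma_1\theta}{1-\gamma_2\theta},\qquad\mathcal I=w^{-1}([a,b])\ni0,\qquad F=f\circ w,\qquad\mathcal E=\operatorname{diag}(-\gamma_2I_{n_1},\gamma_1I_{n_2}).$$

Then $\operatorname{tr}\mathcal E=O(1)$ and $\operatorname{tr}\mathcal E^2=\gamma_1\gamma_2N+O(1)$. Divide the second sample by $\sqrt t$. A row with law $\mathcal N(0,I+\theta\mathcal E)$ then contributes the eigenvalue $w(\theta)$.

We build the data from $q$ independent *units*, each with a *type* $\theta\in\mathcal I$, in one of two ways.

- **Design A.** The first block has $p-q$ standard Gaussian rows. The second block consists of the units. A unit is a single row $\mathcal N(0,I+\theta\mathcal E)$.
- **Design B.** There are $L$ blocks of $q=\lfloor p/L\rfloor$ rows, and each unit supplies one row to each block. A unit is the $L\times N$ matrix $sy^{\mathsf T}+(I-ss^{\mathsf T})\xi$. Here $s\in\mathbb R^L$ is a given unit vector, $y\sim\mathcal N(0,I+\theta\mathcal E)$, and $\xi$ is an independent standard Gaussian matrix. The $p-Lq$ leftover rows are standard Gaussian, carry no information, and are left out of Lemma 3.

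In both designs, the law of $\mathcal T$ depends only on the multiset of types, and

$$D=F(0)+\frac1p\sum_{\rm units}\big(F(\theta)-F(0)\big).$$

We must move $p^{1-o(1)}$ eigenvalues. The next lemma reduces this to moving a bounded number.

**Lemma 4.** *Fix an integer $r\ge3$ and put $h=p^{1/r}$. Let $h\log^3p\le m\le p/\log p$. Let $\sigma$ be a signed measure of norm at most $1$, with masses $\sigma_i$ at no more than $\log^3p$ points $\theta_i\in\mathcal I$. Fix the types of at most $q-3m-r$ background units.*

*Let $A_{M,j}(\theta)$ be the law of $\mathcal T$ when $M_i$ further units have type $\theta_i$ for each $i$, $j$ more have type $\theta$, and the rest have type $0$. Suppose that*

$$\Big\|\int A_{M,j}\,d\sigma\Big\|\le\frac Cp\quad\text{whenever }\sum_iM_i\le3m\text{ and }0\le j\le r.\tag{9}$$

*Then $\mathcal R\ge\frac m{3p}\big|\int F\,d\sigma\big|-p^{-1+2/r}$ for large $p$.*

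*Proof.* Let the $\xi_i$ be independent, with a fixed smooth density supported in $[0,1]$. Let $\pi_\mu$ be the law of $\lfloor\mu+h\xi_i\rfloor$. Then $\|\partial_\mu^k\pi_\mu\|=O(h^{-k})$, and $\pi_{\mu+j}$ is $\pi_\mu$ shifted by $j$.

Choose $c_0,\dots,c_r$ such that $Q'(0)=\sum_jc_jQ(j)$ for all polynomials $Q$ of degree at most $r$. Taylor's formula gives

$$\Big\|\partial_\mu\pi_\mu-\sum_jc_j\pi_{\mu+j}\Big\|\le Ch^{-r-1}.$$

For $u\in[0,1]$, take $M_i=\lfloor m|\sigma_i|+um\sigma_i+h\xi_i\rfloor$ and $\mathbb P_u=\mathbb EA_{M,0}$. Then $\sum_iM_i\le3m$, and

$$\partial_u\mathbb P_u=m\sum_jc_j\,\mathbb E\int A_{M,j}\,d\sigma+O(mh^{-r-1}).$$

By (9), $\|\mathbb P_1-\mathbb P_0\|\to0$. The case $j=0$ of (9) gives $|\sigma(\mathcal I)|\le C/p$. So, under the prior with parameter $u$, we have surely

$$D=\text{const}+\frac{um}p\int F\,d\sigma+O\Big(\frac{h\log^3p}p\Big).$$

Apply Lemma 3. □

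We now construct $\sigma$. Let $R\le\infty$ be such that $\{|\theta|<R\}$ contains $\mathcal I$ and $-1/\gamma_1$. Let $\chi$ map $\{|\theta|<R\}\setminus\mathcal I$ conformally onto $\{\varrho<|\chi|<1\}$, with $|\chi|\to1$ on $\mathcal I$ and $\chi$ real on the real axis. If $R=\infty$, then $\varrho=0$.

The points $-1/\gamma_1$ and $1/\gamma_2$ correspond to $w=0$ and $w=\infty$. Let $\chi_*$ be the largest value of $|\chi|$ at those of them that lie in the disc.

**Lemma 5.** *For every large $K$, there is a signed measure $\sigma$ on $\mathcal I$, of norm at most $1$ and with at most $\log^2p+3$ atoms, such that $|\int F\,d\sigma|\ge K^{-C}\chi_*^K$ and, for $k\le\log^2p$:*

- *if $R<\infty$, then $|\int\theta^kd\sigma|\le CR^k\varrho^K$;*
- *if $R=\infty$ and $k\le K-2$, then $\int\theta^kd\sigma=0$.*

*Proof.* The jump of $\chi^K$ across $\mathcal I$ defines a real measure $\sigma_K$, with density at most $1/\pi$ in modulus, such that

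$$\int Q\,d\sigma_K=\frac1{2\pi\imath}\oint Q\chi^K\,d\theta$$

for $Q$ holomorphic near $\mathcal I$. Moving the contour to $|\theta|=R$ gives the moment bounds.

For $Q=F$, move the contour to a level $|\chi|$ slightly below $\chi_*$, wrapping it around the real cuts of $F$. It meets one or two singularities, at $\chi=\pm\chi_*$. Each is logarithmic, squared logarithmic, or a simple pole plus a logarithm.

By singularity analysis [14, Ch. VI], each contributes $(\pm\chi_*)^K$ times a sequence asymptotic to a nonzero multiple of $1/K$, $(\log K)/K$ or $1$, respectively. If there are two, their signs $\pm$ are opposite, so they cannot cancel at both $K$ and $K+1$.

Keep the better of $\sigma_K$ and $\sigma_{K+1}$, and divide by a constant to bring its norm below $1$. Carathéodory's theorem reduces it to at most $\log^2p+3$ atoms, preserving the norm bound, the moments and $\int F\,d\sigma$. □

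A $j\times j$ corner $\rho$ of a Haar orthogonal $n\times n$ matrix has density proportional to $\det(I-\rho\rho^{\mathsf T})^{(n-2j-1)/2}$ on $\|\rho\|<1$ [15]. For fixed $j$ and large $n$, this density is at most

$$Cn^{j^2/2}\exp\big(-(n-2j-1)\|\rho\|_F^2/2\big).\tag{10}$$

The next lemma is the usual second moment bound for spiked Wishart matrices (see [16]), with a complex spike.

**Lemma 6.** *Consider $n$ independent centered Gaussian rows, $n$ large. Let $j\le r$ of them have covariance $I+z\Xi$, with $\Xi$ real symmetric, and the others covariance $I$. The law of the sum of their outer products extends holomorphically in $z$ to the disc where $|z|\,\|\Xi\|<1/2$ and $|z|^2\|\Xi\|_F^2<n/4$. Its norm there is bounded by a constant depending only on $r$.*

*Proof.* Mixing the rows by a Haar orthogonal matrix does not change the sum. The mixed rows have a likelihood ratio, with respect to $z=0$, that is holomorphic in $z$. With $\xi_i$ the eigenvalues of $\Xi$, its squared $L^2$ norm is

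$$\mathbb E\prod_i\det(I-|z|^2\xi_i^2\rho\rho^{\mathsf T})^{-1/2}\le\mathbb E\exp\big(|z|^2\|\Xi\|_F^2\|\rho\|_F^2\big).$$

This is bounded by (10). □

*Proof of the lower bound in Theorem 1.* Only the first two cases remain. Let $\epsilon=\max(\delta,e^{-\Lambda})\ge|\delta|$, and use Design A with $t=b$ and $q=\lceil2\epsilon p\rceil$.

The range of $P_2$ is a uniformly random subspace of dimension $N'=N-p+q\asymp\epsilon p$. Concentration on the sphere and a $1/4$-net of size $9^{N'}$ give $\|P_2\mathcal EP_2\|\le C\sqrt\epsilon$, outside an event of probability $e^{-N'}$.

Condition on a first block outside this event. Apply Lemma 6 in the range of $P_2$, to the $j$ units of type $\theta$ and $\lfloor q/2\rfloor$ units of type $0$. Adding the other units is a convolution, which does not increase norms. So the conditional version of $A_{M,j}$ is holomorphic and bounded on $|\theta|<c/\sqrt\epsilon$.

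With $\sigma$ from Lemma 5 for $R=\infty$, Cauchy's estimates give

$$\Big\|\int A_{M,j}\,d\sigma\Big\|\le(C\sqrt\epsilon)^{K-1}+e^{-N'}.$$

Thus (9) holds for some $K=(2+o(1))\log p/\log(1/\epsilon)$.

The distances from $-1/\gamma_1$ to the endpoints of $\mathcal I$ have ratio $\beta$, so $\chi_*\ge|\chi(-1/\gamma_1)|=e^{-G}$. Lemma 4, with $r=3$ and $m=\lfloor q/\log p\rfloor$, yields

$$\log\frac1{\mathcal R}\le\log\frac1\epsilon+GK+O(\log\log p)=(1+o(1))\Big(\log\frac1\epsilon+\frac{\Lambda^2}{\log(1/\epsilon)}\Big).\qquad\square$$

Design A loses a constant factor in the radius of analyticity, which Theorem 2 cannot afford. Design B recovers the exact radius through the choice of $s$.

**Lemma 7.** *Fix $L$ and $j$. Consider Design B with $n\asymp p$ units, where $Ln\le p$ and $N/p\to1+\delta>1$. Let $j$ units have type $\theta$ and the others type $0$. Put*

$$N_l=N-(l-1)n,\qquad v=\frac1{Nn}\sum_lN_l^2s_l^4.$$

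*Then the Taylor coefficients $A_k$ of the law of $\mathcal T$ at $\theta=0$ satisfy, uniformly in $1\le k\le\log^2p$,*

$$\|A_k\|^2\le Ck^C(\gamma_1\gamma_2v+o(1))^k.$$

*Proof. Step 1: two replicas.* Rotate the blocks by independent Haar matrices. The data then have density $\mathbb E_V\ell_\theta(Y)$ with respect to the standard Gaussian law. Here $Y=\sum_ls_lV_l^{\mathsf T}X_l$, the $V_l$ are independent uniform $n\times j$ frames, and $\ell_\theta=\sum_k\ell_k\theta^k$ is the likelihood ratio of $j$ rows $\mathcal N(0,I+\theta\mathcal E)$. Each $\ell_k$ is a real polynomial.

From now on $X$ is standard Gaussian. Let $\tilde X_l=X_lP_l$, and let the rows of $Q_l$ be an orthonormal basis of its row space. Then

$$X_l=\tilde X_l+\sum_{i<l}G_{li}Q_i,$$

with $G_{li}$ independent standard Gaussian matrices, independent of $\tilde X$. The matrices $\tilde X_l\tilde X_l^{\mathsf T}$ are independent Wishart matrices with $N_l$ degrees of freedom.

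Let $Y'$ be a copy of $Y$ with the same $\tilde X$ and fresh $(V,G)$. Since $\mathcal T$ is a function of $\tilde X$,

$$\|A_k\|^2\le\mathbb E\big[\mathbb E(\ell_k(Y)\mid\tilde X)^2\big]=\mathbb E[\ell_k(Y)\ell_k(Y')].$$

The $2j\times N$ matrix $\mathbf Y=\binom Y{Y'}$ has a law invariant under right rotations. Averaging over them turns the last expression into $\mathbb E\phi(\Gamma)$, where $\phi$ is a polynomial in $\Gamma=\mathbf Y\mathbf Y^{\mathsf T}$.

*Step 2: generating functions.* For a complex symmetric $2j\times2j$ matrix $Z$ near $0$, put

$$B=Z(I-Z)^{-1},\qquad e_Z=\det(I-Z)^{-N/2}e^{-\operatorname{tr}B\Gamma/2}.$$

Let $\mathbb E_0$ denote expectation for a standard Gaussian $\mathbf Y$, and let $\Theta=\operatorname{diag}(\theta I_j,\theta'I_j)$. Gaussian integration gives $\mathbb E_0[e_Ze_W]=\det(I-ZW)^{-N/2}$ and

$$\mathbb E_0[\ell_\theta(Y)\ell_{\theta'}(Y')e_Z]=\prod_{i\le N}\det(I+\mathcal E_{ii}\Theta Z)^{-1/2}.\tag{11}$$

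So $\Phi(Z)=\mathbb E_0[\phi e_Z]$ is the coefficient of $\theta^k\theta'^k$ in (11). It is homogeneous of degree $2k$.

Next we compute $\Psi(Z)=\mathbb Ee_Z$. Put $b_l=\sum_{i>l}s_i^2$, $\rho_l=V_l^{\mathsf T}V_l'$ and $\tilde\rho_l=\begin{pmatrix}0&\rho_l\\\rho_l^{\mathsf T}&0\end{pmatrix}$. We have

$$\mathbf Y=\sum_l\big(s_l[V_l,V_l']^{\mathsf T}\tilde X_l+\sqrt{b_l}\,\xi_lQ_l\big),$$

with $\xi_l$ independent standard Gaussian matrices. The summands have orthogonal row spaces. Integrating over $\xi_l$ and then over $\tilde X_l\tilde X_l^{\mathsf T}$ gives

$$\mathbb Ee^{-\operatorname{tr}B\Gamma/2}=\prod_l\det(I+b_lB)^{(N_l-n)/2}\ \mathbb E\det(I+b_{l-1}B+s_l^2\tilde\rho_lB)^{-N_l/2}.$$

Since $b_0=1$, $b_L=0$ and $N_l-n=N_{l+1}$, the product telescopes:

$$\Psi(Z)=\prod_l\mathbb E\det(I+s_l^2\tilde\rho_lZ_l)^{-N_l/2},\qquad Z_l=Z\big(I-(1-b_{l-1})Z\big)^{-1}.\tag{12}$$

*Step 3: growth bounds.* Put $z^2=N\|Z\|_F^2/2$ and suppose $z^2\le\log^3p$. Expand the logarithm of (11). For $|\theta|=|\theta'|=1$, its modulus is at most $C\exp((\gamma_1\gamma_2+o(1))z^2/2)$.

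In (12), the $l$-th integrand has modulus at most

$$\exp\big(-N_ls_l^2\,\Re\langle\rho_l,(Z_l)_{12}\rangle+o(N)\|\rho_l\|_F^2\big).$$

The off-diagonal block satisfies $\|(Z_l)_{12}\|_F^2\le(1+o(1))z^2/N$. Integrating against (10) gives $|\Psi|\le C\exp((v+o(1))z^2/2)$.

Write $[2k]$ for the homogeneous part of degree $2k$. Cauchy's estimates, at radii $z\asymp\sqrt k$, now give for all $Z$

$$|\Phi(Z)|\le C\Big(\frac{e(\gamma_1\gamma_2+o(1))z^2}{2k}\Big)^k,\qquad|\Psi^{[2k]}(Z)|\le C\Big(\frac{e(v+o(1))z^2}{2k}\Big)^k.\tag{13}$$

*Step 4: pairing.* Let $\mu$ be the probability measure on complex symmetric matrices with $\|Z\|<1$ whose density is proportional to $\det(I-Z\bar Z)^{N/2-2j-1}$. The holomorphic functions in $L^2(\mu)$ have reproducing kernel $\det(I-W\bar Z)^{-N/2}$ [17, Ch. XIII]. It follows that

$$\phi=\int\Phi(Z)\,e_{\bar Z}^{[2k]}\,d\mu(Z).$$

Indeed, both sides are polynomials in $\Gamma$ whose transform $W\mapsto\mathbb E_0[\,\cdot\,e_W]$ equals $\Phi$, and the Laplace transform is injective. Therefore

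$$\mathbb E\phi=\int\Phi(Z)\,\Psi^{[2k]}(\bar Z)\,d\mu(Z).$$

The density of $\mu$ is at most $CN^{j(2j+1)}e^{-(1-O(1/N))z^2}$, in complex dimension $j(2j+1)$. So $\int z^{4k}d\mu\le Ck^C(2k)!$. Combine this with (13) and Stirling's formula. □

*Proof of the lower bound in Theorem 2.* Let $t$ attain the minimum defining $\alpha$. In the variable $\theta$, the disc $\Omega_t$ is $\{|\theta|>R_*\}$, with $R_*=(\gamma_1\gamma_2\delta)^{-1/2}$. Fix $R<R_1<R_*$, with $R$ close to $R_*$, and fix $r$.

*Step 1: units can be added afterwards.* Split the units of Design B into two groups. Let $P_l'$ and $\mathcal T'=(\mathcal T_l')_l$ be computed from the first group alone, and let $X_l''$ be the rows of the second. The kernel of $P_l$ is spanned by the ranges of $\mathcal T_i'$ and the rows of $X_i''$, for $i<l$. Also $P_l=P_lP_l'$. Hence

$$\mathcal T_l=P_l(\mathcal T_l'+X_l''^{\mathsf T}X_l'')P_l.$$

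So adding independent units acts on the law of $\mathcal T'$ by a Markov kernel, which does not increase norms.

*Step 2: Taylor coefficients.* Take $n=\lfloor(1-\varepsilon)q\rfloor$ and $s_l^2\propto N_l^{-2}$. Then $1/v=Nn\sum_lN_l^{-2}$. For large $L$ and small $\varepsilon$, this Riemann sum is close to

$$N\int_{N-p}^Nx^{-2}dx\to\frac1\delta.$$

Fix $L$ and $\varepsilon$ so that $\lim\gamma_1\gamma_2v<R_1^{-2}$. Suppose the background has at most $\varepsilon q/2$ units, and let $m=\lfloor p/\log p\rfloor$. Then at least $n$ units have type $0$. By Lemma 7 and Step 1, the Taylor coefficients of $A=A_{M,j}$ satisfy

$$\|A_k\|\le CR_1^{-k},\qquad k\le\log^2p.\tag{14}$$

*Step 3: the remainder.* We choose the background to make $A$ bounded near all of $\mathcal I$. For a small constant $\eta$, place $\lceil C\eta^2N\rceil$ units at each point $\theta_0\in\eta\mathbb Z\cap\mathcal I$. Their total is $O(\eta N)$, which is at most $\varepsilon q/2$ for small $\eta$.

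Mix the background units of type $\theta_0$ and the $j$ units of type $\theta$ by one Haar matrix, the same in every block. This preserves $\mathcal T$, and leaves the components $\xi$ standard Gaussian and independent of the rows $y$. So $A(\theta)$ is a Markov image of the law of $\sum yy^{\mathsf T}$, the sum running over these units.

Apply Lemma 6 with $z=\theta-\theta_0$ and $\Xi=\mathcal E(I+\theta_0\mathcal E)^{-1}$. It shows that $A$ extends holomorphically, with bounded norm, to $|\theta-\theta_0|<2\eta$. These extensions agree on real segments. They therefore define a bounded holomorphic function on the union $\mathcal U$ of the discs. For small $\eta$, this is a fixed simply connected domain with $\mathcal I\subset\mathcal U\subset\{|\theta|<R\}$.

By (14), the remainder $A(\theta)-\sum_{k\le\log^2p}A_k\theta^k$ is bounded on $\mathcal U$. It vanishes at $0$ to order greater than $\log^2p$. Map $\mathcal U$ onto the unit disc, fixing $0$, and apply the Schwarz lemma. The remainder has norm at most $Ce^{-c\log^2p}$ on $\mathcal I$.

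*Step 4: conclusion.* Take $\sigma$ from Lemma 5 with $K=\lceil\log p/\log(1/\varrho)\rceil$. Then

$$\Big\|\int A\,d\sigma\Big\|\le C\varrho^K\sum_k(R/R_1)^k+Ce^{-c\log^2p}\le\frac Cp.$$

Let $\alpha_R=\log\chi_*/\log\varrho<1$, and choose $r$ with $2/r<1-\alpha_R$. Lemma 4 gives $\mathcal R\ge p^{-\alpha_R-o(1)}$. Finally, $\log|\chi|/\log\varrho$ is the harmonic measure of the circle $|\theta|=R$. Hence $\alpha_R\to\alpha$ as $R\uparrow R_*$. □

## 4. APPLICATIONS

### 4.1. Two samples of half the dimension

Take $n_1=n_2=p/2$ and $b/a=7$. Then $\beta=4$ and $G=\log3$. For each distance considered,

$$\mathcal R=\exp\big(-(1+o(1))\sqrt{8\log3\,\log p}\big).$$

Here the ranges of the two sample covariances intersect only at $0$. Estimation is nevertheless uniformly consistent, faster than any power of $\log p$ and slower than any power of $p$. By Theorem 1, adding up to $pe^{-\Lambda}$ samples or removing up to $pe^{-2\Lambda}$, in equal proportions, leaves this rate unchanged.

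### 4.2. The cost of invariance

If $N\le p$, then $GL_p$ acts transitively on data matrices of full rank, so every invariant estimator is almost surely constant. The consistency at $N=p$ therefore requires breaking the symmetry of the problem.

In the regime of Theorem 2, $\hat D$ depends only on the generalized eigenvalues of $(S_1,S_2)$. Invariance then costs nothing in the exponent, although the Hunt–Stein theorem does not apply to $GL_p$.

## 5. CONCLUDING REMARKS

For Gaussian samples in fixed proportions, the condition $n_1>p$ of [1, 2] can be removed together with all conditioning assumptions on $C_1$ and $C_2$. What remains is a constraint on $n_1+n_2$, whose price is given by (8) and Theorems 1 and 2.

These theorems are sharp for $\log\mathcal R$ only. They use the known bounds $a,b$, and they do not cover the Wasserstein distance, which is not a function of $C_1^{-1}C_2$. Adaptation to unknown bounds, non-Gaussian data and the behavior of the estimator at moderate $p$ are not treated here.

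## 6. REFERENCES

[1] M. Tiomoko and R. Couillet, "Estimation of covariance matrix distances in the high dimension low sample size regime," in *IEEE CAMSAP*, 2019.

[2] R. Couillet, M. Tiomoko, S. Zozor, and E. Moisan, "Random matrix-improved estimation of covariance matrix distances," *J. Multivariate Anal.*, vol. 174, 2019.

[3] W. Kong and G. Valiant, "Spectrum estimation from samples," *Ann. Statist.*, vol. 45, 2017.

[4] B. Deitmar, "Estimation of population linear spectral statistics by Marchenko–Pastur inversion," arXiv:2504.03390, 2025.

[5] J. Lu, "Optimal linear functional estimation for proportionally high-dimensional linear models," arXiv:2610.06875, 2026.

[6] I. M. Johnstone and A. Onatski, "Testing in high-dimensional spiked models," *Ann. Statist.*, vol. 48, 2020.

[7] X. Han, G. Pan, and B. Zhang, "The Tracy–Widom law for the largest eigenvalue of F type matrices," *Ann. Statist.*, vol. 44, 2016.

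[8] N. El Karoui, "Spectrum estimation for large dimensional covariance matrices using random matrix theory," *Ann. Statist.*, vol. 36, 2008.

[9] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[10] N. Giri, J. Kiefer, and C. Stein, "Minimax character of Hotelling's $T^2$ test in the simplest case," *Ann. Math. Statist.*, vol. 34, 1963.

[11] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness," *SIAM Review*, vol. 53, 2011.

[12] J. B. Garnett and D. E. Marshall, *Harmonic Measure*, Cambridge University Press, 2005.

[13] A. L. T. Paterson, *Amenability*, American Mathematical Society, 1988.

[14] P. Flajolet and R. Sedgewick, *Analytic Combinatorics*, Cambridge University Press, 2009.

[15] M. L. Eaton, *Group Invariance Applications in Statistics*, Institute of Mathematical Statistics, 1989.

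[16] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Ann. Statist.*, vol. 46, 2018.

[17] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.
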